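# A converse to the existence theorem for box-constrained Nash games of tracking type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash games of tracking type with at least two players and constant box constraints on the controls are considered. For a monotone semilinear elliptic state equation with a $C^2$ nonlinearity in dimension $d\le 3$, observed on the whole domain, it is shown that equilibria exist for all desired states if and only if the nonlinearity is affine on the range of the reachable states. All other data stay fixed. In the non-affine case, not even a local equilibrium exists for a non-empty open set of desired states. The proof rests on a necessary condition for a general class of twice differentiable control-to-state maps. For $d\in\{2,3\}$, a smooth source and a smooth, nowhere affine nonlinearity, the desired states alone reproduce every quadratic game on a product of cubes to any accuracy. A Γ-convergence argument also gives a converse for the obstacle problem, where the desired controls vary as well and the largest control is assumed to avoid contact.

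*Key words and phrases.* Nash games, tracking functionals, non-existence of equilibria, Γ-convergence, semilinear equations, obstacle problem.

## 1 Introduction

Games in which the players steer the solution of a partial differential equation are a main source of equilibrium problems in function space (cf. [HS13], [HSK15], [KKSW19] and the recent article [BH26]). In the basic model, player $i$ acts on a subset $\omega_i$ of a domain $\Omega$ and wants the common state $y$ to be close to a desired state $z_i$:

$$
\begin{aligned}
&\text{minimize } \tfrac12\|y-z_i\|^2_{L^2(\Omega)}+\tfrac{\alpha_i}{2}\|u_i-w_i\|^2_{L^2(\omega_i)}\quad\text{over } a_i\le u_i\le b_i,\\
&\text{where } -\Delta y+g(y)=f+u_1+\dots+u_N \text{ in }\Omega,\qquad y=0\text{ on }\partial\Omega .
\end{aligned}\tag{NEP}
$$

The desired controls $w_i$ are often zero. Existence theorems based on fixed points, such as those of Hintermüller and Stengl [HS21, Theorems 5–7], require (quasi-)convexity in each player's own control. For affine $g$ this holds regardless of the data. For nonlinear equations, convexity has been recovered from conditions under which the control cost dominates the nonlinearity (cf. [Rou07], [RR07]) or from order properties of the solution operator (cf. [HS20]). Otherwise one resorts to local or first order solution concepts (cf. [PS11]).

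This raises the question whether any nonlinear state equation admits an existence theorem for all desired states. Non-convexity alone does not decide it. For $z_1=\dots=z_N$, for instance, the game has a potential and hence an equilibrium.

The closest results known to us concern a single player, for whom nonlinearity affects uniqueness. Pighin [Pig23] constructs desired states with two optimal controls for certain semilinear problems. Christof and Hafemeyer [CH22] obtain non-uniqueness for general non-affine control-to-state maps by varying both the desired state and the desired control. Finite-dimensional games without local equilibria are also known (cf. [JNJ20]). There the objectives are designed freely, whereas in (NEP) only a term linear in the state is at our disposal.

This article answers the question for $N\ge2$ and constant bounds $a_i<b_i$.

(i) Let $d\le3$ and let $g$ be non-decreasing and of class $C^2$. Unless $g$ is affine on the range of the reachable states, (NEP) has no local Nash equilibrium for a non-empty open set of desired states. This holds for all control regions, weights, bounds, sources and desired controls (Theorem 12).

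(ii) Let in addition $d\ge2$, let $f$ and $g$ be smooth, and let $g$ be affine on no interval. Then the desired states can be chosen so that (NEP) approximates any quadratic game on a product of cubes, or follows any prescribed finite best response pattern (Theorem 15 and Corollary 16).

(iii) Let a control-to-state map be twice differentiable in the sense of Definition 4 and admit local equilibria for all desired states and controls. Then it is the sum of a separately affine map and of maps depending on one player each (Theorem 10).

(iv) Let the state solve an obstacle problem with a continuous obstacle, and let the largest control avoid contact. Then equilibria exist for all desired states and controls if and only if the obstacle never affects the state (Theorem 17).

The starting point is the Γ-convergence for equilibrium problems of [HS21], used in the reverse direction. Existence passes to Γ-limits, so it suffices to find one limit of tracking games without an equilibrium. Such limits are plentiful, because oscillating data change the effective weights and bounds.

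In Section 2, we introduce the games and pass to limits with oscillating data. In Section 3, we prove the abstract converse. Section 4 contains the applications to semilinear equations and to the obstacle problem.

## 2 Games of Tracking Type

Let $N\ge2$. For each $i$ we fix a non-empty, bounded, open subset $\omega_i$ of a Euclidean space and constants $a_i<b_i$ and $\alpha_i>0$. We set $U_i:=L^2(\omega_i)$ and $U^i_{\rm ad}:=\{u_i\in U_i: a_i\le u_i\le b_i\}$. The corresponding products are denoted by $U$ and $U_{\rm ad}$, and $U^\infty:=\prod_iL^\infty(\omega_i)$. The strategy $(v_i,u_{-i})$ arises from $u$ by replacing $u_i$ with $v_i$.

The set $U_{\rm ad}$ *always carries the weak topology*, in which it is compact and metrizable. We are given a separable Hilbert space $Y$ and a map $S:U_{\rm ad}\to Y$ that is continuous into the norm topology.

**Definition 1** (Games and equilibria)**.** For continuous $T_i:U_{\rm ad}\to\mathbb R$ and $w\in U$, let $G(T,w)$ be the game with objectives
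$$\mathcal J_i(u):=T_i(u)+\tfrac{\alpha_i}{2}\|u_i-w_i\|^2 .$$
The case $T_i=\frac12\|S(\cdot)-z_i\|_Y^2$ is the *tracking game* with data $(z,w)\in Y^N\times U$. A point $u\in U_{\rm ad}$ is a *Nash equilibrium* if each $u_i$ minimizes $\mathcal J_i(\cdot,u_{-i})$ on $U^i_{\rm ad}$. It is a *local Nash equilibrium* if each $u_i$ is a local minimizer with respect to the norm of $L^\infty(\omega_i)$.

We call two games *equivalent* if their objectives agree up to a positive factor and up to terms independent of the player's own control. For $\lambda>0$, $p_i\in Y$ and $c_i\in U_i$, the game with objectives
$$(p_i,S(u))+(c_i,u_i)+\tfrac\lambda2\big(\|S(u)\|^2+\alpha_i\|u_i\|^2\big)\tag{1}$$
is equivalent to the tracking game with $z_i=-p_i/\lambda$ and $w_i=-c_i/(\lambda\alpha_i)$.

Oscillations enter through the classical chattering construction. Let $\theta_i:\omega_i\to[0,1]$ be measurable and $\bar u_i\in U^i_{\rm ad}$. Splitting the cells of finer and finer grids in the appropriate proportions gives partitions of $\omega_i$ into three sets, whose characteristic functions $\chi_0^n,\chi_a^n,\chi_b^n$ satisfy
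$$\chi_0^n\rightharpoonup^*\theta_i,\qquad a_i\chi_a^n+b_i\chi_b^n\rightharpoonup^*(1-\theta_i)\bar u_i\quad\text{in }L^\infty(\omega_i).\tag{2}$$

### 2.1 Γ-Limits of Tracking Games

In [HS21], $u$ is called an equilibrium of a functional $\mathcal E$ if $\mathcal E(u,u)\le\mathcal E(v,u)$ for all $v$. Nash equilibria correspond to $\mathcal E(v,u)=\sum_i\mathcal J_i(v_i,u_{-i})$.

**Theorem 2** (cf. [HS21, Definition 8 and Theorem 11])**.** *Let $\mathcal E_n,\mathcal E:U_{\rm ad}\times U_{\rm ad}\to\mathbb R\cup\{+\infty\}$. Assume that $\mathcal E_n$ weakly Γ-converges to $\mathcal E$, that is, for every sequence $u^n\rightharpoonup u$:*

*(i) $\mathcal E(u,u)\le\liminf_n\mathcal E_n(u^n,u^n)$.*

*(ii) Every $v$ is the weak limit of a sequence $v^n$ with $\limsup_n\mathcal E_n(v^n,u^n)\le\mathcal E(v,u)$.*

*Then weak accumulation points of equilibria of $\mathcal E_n$ are equilibria of $\mathcal E$.*

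Norm convergence of $(z,w)$ implies weak Γ-convergence of the tracking games, with $v^n=v$. Hence the data admitting a Nash equilibrium form a closed set. Unbounded data produce further limits.

**Lemma 3** (Smaller boxes)**.** *Let the tracking game have a Nash equilibrium for all $(z,w)$. Let $p_i\in Y$, $c_i\in U_i$ and constants $a_i\le l_i\le r_i\le b_i$ be given. Then the game with objectives $(p_i,S(u))+(c_i,u_i)$ and constraints $l_i\le u_i\le r_i$ has a Nash equilibrium.*

*Proof.* Write $[l_i,r_i]=(1-\theta_i)\bar u_i+\theta_i[a_i,b_i]$ with constants $\theta_i\in[0,1]$ and $\bar u_i\in[a_i,b_i]$, and take partitions as in (2). The function
$$D_i^n(v_i):=\int_{\omega_i}\chi_a^n(v_i-a_i)+\chi_b^n(b_i-v_i)\,dx$$
is affine. On $U^i_{\rm ad}$ it equals the $L^1$-distance between $v_i$ and $\Lambda_i^nv_i:=a_i\chi_a^n+b_i\chi_b^n+\chi_0^nv_i$. Add $nD_i^n$ to the objective (1) with $\lambda=1/n$. The resulting game is equivalent to a tracking game, so its functional $\mathcal E_n$ has an equilibrium. Let $\mathcal E$ be the functional of the asserted game, set to $+\infty$ if $v$ violates the constraints.

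Let $u^n\rightharpoonup u$. If $\mathcal E_n(u^n,u^n)$ is bounded along a subsequence, then $D_i^n(u_i^n)\to0$ along it. By (2), this gives $l_i\le u_i\le r_i$. Condition (i) of Theorem 2 now follows from $D_i^n\ge0$ and the continuity of $S$.

A feasible $v$ has the form $v_i=(1-\theta_i)\bar u_i+\theta_i\tilde v_i$ with $\tilde v\in U_{\rm ad}$. The sequence $v_i^n:=\Lambda_i^n\tilde v_i$ then satisfies condition (ii). Theorem 2 and compactness complete the proof. □

### 2.2 Second Order Equilibria

Γ-convergence does not preserve local minimality. To treat local equilibria, we pass to the limit in optimality conditions instead.

**Definition 4** (Regularity)**.** A functional $h:U_{\rm ad}\to\mathbb R$ is *regular* if there are maps $\nabla h$ and $\nabla^2h$ on $U_{\rm ad}$ with the following properties:

(i) $\nabla h$ is continuous into $U^\infty$.

(ii) $\nabla^2h$ is continuous into the compact self-adjoint operators on $U$ with the operator norm. For each $v\in U^\infty$, the map $\nabla^2h(\cdot)v$ is continuous into $U^\infty$.

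(iii) Whenever $u,u+v\in U_{\rm ad}$,
$$h(u+v)-h(u)=\int_0^1(\nabla h(u+tv),v)\,dt,\qquad \nabla h(u+v)-\nabla h(u)=\int_0^1\nabla^2h(u+tv)v\,dt.$$

The map $S$ is *regular* if $\|S(\cdot)\|^2$ and all $(p,S(\cdot))$ with $p\in Y$ are regular.

Components and blocks are denoted by $\nabla_ih$ and $\nabla^2_{ij}h$. We write $\Pi_i$ for the pointwise projection onto $[a_i,b_i]$.

**Definition 5** (Second order equilibrium)**.** Let all $T_i$ be regular. A point $u\in U_{\rm ad}$ is a *second order equilibrium* of $G(T,w)$ if for every $i$
$$u_i=\Pi_i\big(w_i-\alpha_i^{-1}\nabla_iT_i(u)\big)\quad\text{and}\quad \alpha_i\|v\|^2+(\nabla^2_{ii}T_i(u)v,v)\ge0\tag{3}$$
for all $v\in U_i$ that vanish outside $\{a_i<u_i<b_i\}$.

Every local Nash equilibrium is a second order equilibrium. Indeed, the inequality holds for bounded $v$ supported where $u_i$ keeps a positive distance from the bounds, and it extends by density. Equivalent games have the same second order equilibria.

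**Lemma 6** (Closedness)**.** *Let $T_i^n$ and $T_i$ be regular. Let $\nabla T_i^n\to\nabla T_i$ in $U$ and $\nabla^2T_i^n\to\nabla^2T_i$ in operator norm, both uniformly on $U_{\rm ad}$. Let $w^n\to w$ in measure. If each $G(T^n,w^n)$ has a second order equilibrium, then so does $G(T,w)$.*

*Proof.* Let $u^n$ be such equilibria with $u^n\rightharpoonup u$ along a subsequence. Then $\nabla_iT^n_i(u^n)\to\nabla_iT_i(u)$ in $U_i$. By the projection formula, $u^n$ converges in measure and $u$ satisfies the equation in (3).

If $v$ vanishes outside $\{a_i<u_i<b_i\}$, then $v\chi_{\{a_i<u_i^n<b_i\}}\to v$ in $U_i$. Hence the inequality passes to the limit as well. □

**Lemma 7** (Homogenization)**.** *Let all $T_i$ be regular, and let $G(T,w)$ have a second order equilibrium for every $w$. Let $\bar u\in U_{\rm ad}$, $w\in U$ and measurable $\theta_i:\omega_i\to[0,1]$ be given. Then there are $u,\tilde u\in U_{\rm ad}$ such that for every $i$*
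$$u_i=(1-\theta_i)\bar u_i+\theta_i\tilde u_i,\qquad \tilde u_i=\Pi_i\big(w_i-\alpha_i^{-1}\nabla_iT_i(u)\big),\tag{4}$$
*and, for all $v\in U_i$ that vanish outside $\{a_i<\tilde u_i<b_i\}$,*
$$\alpha_i\int_{\omega_i}\theta_iv^2\,dx+\big(\nabla^2_{ii}T_i(u)\theta_iv,\theta_iv\big)\ge0.\tag{5}$$

*Proof.* Take the partitions (2) and set $w_i^n:=\chi_0^nw_i+M(\chi_b^n-\chi_a^n)$. Let $u^n$ be a second order equilibrium of $G(T,w^n)$. The gradients are bounded in $U^\infty$. For large $M$, independent of $n$, we therefore have
$$u_i^n=a_i\chi_a^n+b_i\chi_b^n+\chi_0^n\tilde u_i^n,\qquad \tilde u_i^n:=\Pi_i\big(w_i-\alpha_i^{-1}\nabla_iT_i(u^n)\big).$$
Along a subsequence $u^n\rightharpoonup u$, and then $\tilde u^n$ converges in $U^\infty$. This yields (4).

Let $v$ vanish outside $\{a_i+\delta<\tilde u_i<b_i-\delta\}$ for some $\delta>0$. For large $n$, the function $\chi_0^nv$ is admissible in (3), and $\chi_0^nv\rightharpoonup\theta_iv$. Since $\nabla^2_{ii}T_i(u^n)$ converges in norm to a compact operator, we obtain (5). The general case follows by density. □

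In the limit, player $i$ acts with the weight $\alpha_i/\theta_i$ on a box shrunk by the factor $\theta_i$. The function $\theta_i$ is at our disposal, although $\alpha_i$, $a_i$ and $b_i$ are fixed.

## 3 A Converse to the Existence Theorem

We choose $\theta_1$ so that the first player's problem barely fails to be convex, in a single direction to which a second player reacts. The next lemma provides this direction. Bounded functions are identified with multiplication operators.

**Lemma 8.** *Let $A$ be compact and self-adjoint on $U_1$ and let $\phi\in U_1$. Assume that the product $\phi\cdot Av$ is non-zero for some $v$. Then, after possibly replacing $A$ by $-A$, there is a non-negative $\rho\in L^\infty(\omega_1)$ with the following properties: the largest eigenvalue of $\rho A\rho$ is simple and equal to $1$, and its eigenfunction $\zeta$ satisfies $(\rho\zeta,\phi)\ne0$.*

*Proof.* Let $\chi$ be the characteristic function of $\{\phi\ne0\}$ and $\chi':=1-\chi$. By assumption, $\chi A\neq0$. Let $\lambda(\rho)\ge0$ be the maximum of the spectrum of $\rho A\rho$. Call a bounded $\rho\ge0$ *admissible* if $\lambda(\rho)>\lambda(\chi'\rho)$. In that case no eigenfunction for $\lambda(\rho)$ vanishes almost everywhere on $\{\phi\neq0\}$.

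Admissible weights exist. If $\chi A\chi\ne0$, take $\rho=\chi$ and a suitable sign of $A$. Otherwise take $\rho=s\chi+s^{-1}\chi'$ with large $s$. As $s\to\infty$, we have $\lambda(\chi'\rho)\to0$, while $\rho A\rho$ tends to $\chi A\chi'+\chi'A\chi$. This operator is non-zero and has a symmetric spectrum.

Choose an admissible $\rho$ for which $\lambda(\rho)$ has the least possible multiplicity. Scale it so that $\lambda(\rho)=1$, and put $K:=\rho A\rho$. For $m\in L^\infty(\omega_1)$ and small $\varepsilon$, the weight $\rho e^{\varepsilon m}$ is admissible. The eigenvalues of $e^{\varepsilon m}Ke^{\varepsilon m}$ near $1$ are $1+2\varepsilon\mu_k+o(\varepsilon)$, where the $\mu_k$ are the eigenvalues of the form $\int m\zeta\zeta'\,dx$ on $\ker(I-K)$ (cf. [Kat76, Chapter VII]).

By minimality, all $\mu_k$ coincide for every $m$. Two orthonormal eigenfunctions would thus satisfy $\zeta_1\zeta_2=0$ and $\zeta_1^2=\zeta_2^2$ almost everywhere, which is impossible. So the eigenvalue $1$ is simple. Let $\zeta$ be its normalized eigenfunction.

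Set $E:=\{\zeta\ne0\}$ and replace $\rho$ by $\chi_E\rho$. Then $1$ remains the largest eigenvalue and remains simple, with the same eigenfunction. Moreover $\rho\phi\ne0$. If $(\zeta,\rho\phi)\ne0$, we are done.

Otherwise $\rho\phi=(I-K)\psi$ for some non-zero $\psi\in L^2(E)$ orthogonal to $\zeta$. Take $m:=\operatorname{sign}(\zeta\psi)$. The largest eigenvalue $\lambda_\varepsilon=1+O(\varepsilon)$ of $e^{\varepsilon m}Ke^{\varepsilon m}$ is simple, with an eigenfunction $\zeta_\varepsilon\to\zeta$. The function $\xi_\varepsilon:=e^{\varepsilon m}\zeta_\varepsilon$ satisfies $K\xi_\varepsilon=\lambda_\varepsilon e^{-2\varepsilon m}\xi_\varepsilon$. Hence
$$(\rho e^{\varepsilon m}\zeta_\varepsilon,\phi)=\big((1-\lambda_\varepsilon e^{-2\varepsilon m})\xi_\varepsilon,\psi\big)=2\varepsilon\int_E|\zeta\psi|\,dx+o(\varepsilon).$$
This is non-zero for small $\varepsilon>0$, so the weight $\lambda_\varepsilon^{-1/2}\rho e^{\varepsilon m}$ has the required properties. □

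**Theorem 9** (Non-existence criterion)**.** *Let $R_1,\dots,R_N$ and $h$ be regular. Assume that there are $\bar u\in U_{\rm ad}$, indices $i\ne j$ and $v_i\in U_i$, $v_j\in U_j$ such that the pointwise product*
$$\big(\nabla^2_{ii}h(\bar u)v_i\big)\cdot\big(\nabla^2_{ij}h(\bar u)v_j\big)\tag{6}$$
*is non-zero on a subset of $\omega_i$ of positive measure. Then there are $t\in\mathbb R$ and $w\in U$ such that $G(T,w)$ has no second order equilibrium, where*
$$T_i:=R_i-th,\qquad T_j:=R_j+th,\qquad T_k:=R_k\ \text{ for }k\ne i,j.$$

*Proof.* Let $i=1$ and $j=2$, and suppose that all these games have second order equilibria.

*Step 1: A monotone operator.* Set $A:=\nabla^2_{11}h(\bar u)$, $C:=\nabla^2_{12}h(\bar u)$ and $B:=\nabla^2_{22}h(\bar u)$. Apply Lemma 8 with $\phi=Cv_2$, changing the sign of $h$ if necessary. This gives a weight $\rho_1$ and a normalized eigenfunction $\zeta$ with $C^*\rho_1\zeta\ne0$. Choose a constant $\rho_2>0$ with $\rho_2^2\|B\|<1$. On $U_1\times U_2$ define $\rho:=(\rho_1,\rho_2)$ and
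$$H:=\begin{pmatrix}A&C\\-C^*&-B\end{pmatrix},\qquad M:=I-\rho H\rho .$$
The off-diagonal terms cancel in the quadratic form, so
$$(M\xi,\xi)=\big((I-\rho_1A\rho_1)\xi_1,\xi_1\big)+\big((I+\rho_2^2B)\xi_2,\xi_2\big)\ge0.$$
If $M\xi=0$, this gives $\xi_2=0$ and $\xi_1\in\mathbb R\zeta$. The second row then reads $C^*\rho_1\xi_1=0$, so $\xi_1=0$. Thus $M$ is injective.

*Step 2: Choice of the data.* For large $n$, let $\theta_k:=\alpha_k\rho_k^2/n$ for $k=1,2$, and $\theta_k:=0$ for $k\ge3$. With $m_k:=(a_k+b_k)/2$, put
$$\hat u^n_k:=(1-\theta_k)\bar u_k+\theta_km_k .$$
Then $\hat u^n\to\bar u$, and therefore $\gamma_n:=(\nabla^2_{11}h(\hat u^n)\rho_1\zeta,\rho_1\zeta)\to1$. Let $T^n$ correspond to $t_n:=(n+\sqrt n)/\gamma_n$, and set
$$w_k^n:=m_k+\alpha_k^{-1}\nabla_kT^n_k(\hat u^n).$$
Let $u^n,\tilde u^n$ be given by Lemma 7 for these data.

*Step 3: We have $u^n=\hat u^n$ for large $n$.* For $k=1,2$ put $\xi_k^n:=\alpha_k\rho_k(\tilde u_k^n-m_k)$. Then $u^n_k-\hat u^n_k=\rho_k\xi_k^n/n$, and the other components of $u^n$ and $\hat u^n$ agree. The pair $\xi^n$ lies in the symmetric box
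$$Q:=\{\xi\in U_1\times U_2:|\xi_k|\le\alpha_k\rho_k(b_k-a_k)/2\},$$
whose elements have norm at most some $c>0$. By Definition 4,
$$\nabla_kT^n_k(\hat u^n)-\nabla_kT_k^n(u^n)=(H_n\rho\xi^n)_k,\qquad (H_n)_{kl}:=-\frac1n\int_0^1\nabla^2_{kl}T_k^n\big(\hat u^n+s(u^n-\hat u^n)\big)\,ds .$$
Since $t_n/n\to1$, we have $H_n\to H$ in operator norm. By (4), $\xi^n$ is the projection of $\rho H_n\rho\xi^n$ onto $Q$. With $M_n:=I-\rho H_n\rho$, this means
$$(M_n\xi^n,\varphi-\xi^n)\ge0\quad\text{for all }\varphi\in Q .$$

Suppose that $\xi^n\ne0$ along a subsequence. We may assume $e^n:=\xi^n/\|\xi^n\|\rightharpoonup e$. Replace $\varphi$ by $\|\xi^n\|\varphi/c\in Q$ and divide by $\|\xi^n\|^2$. As $H$ is compact, the limit gives
$$c^{-1}(Me,\varphi)\ge\lim_{n\to\infty}(M_ne^n,e^n)=1-\|e\|^2+(Me,e)\ge0\quad\text{for all }\varphi\in Q.\tag{7}$$
By symmetry of $Q$, the function $Me$ vanishes where $\rho>0$. It also vanishes where $\rho=0$, because $e$ does. Hence $e=0$, and (7) becomes $0\ge1$.

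This contradiction shows $\xi^n=0$ for large $n$. Consequently $u^n=\hat u^n$, and (4) gives $\tilde u_1^n=m_1$.

*Step 4: The second order condition fails.* Since $\tilde u^n_1=m_1$, inequality (5) holds for every $v\in U_1$. Take $v:=A\rho_1\zeta$, so that $\rho_1v=\zeta$. After multiplication by $n^2/\alpha_1^2$, we obtain
$$0\le n+\big(\nabla^2_{11}T_1^n(\hat u^n)\rho_1\zeta,\rho_1\zeta\big)=n-t_n\gamma_n+O(1)=-\sqrt n+O(1).$$
This is false for large $n$. □

The vanishing of all products (6) is a pointwise condition. It determines the global form of $S$.

**Theorem 10** (Structure of the control-to-state map)**.** *Let $S$ be regular. Consider the property that there are measurable sets $E_i\subseteq\omega_i$ with*
$$S(u)=\sum_{i=1}^NS_i(u_i|_{E_i})+S_0\big(u_1|_{\omega_1\setminus E_1},\dots,u_N|_{\omega_N\setminus E_N}\big),\tag{8}$$
*where $S_0$ is affine in each of its $N$ arguments.*

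*(i) If the tracking game has a local Nash equilibrium for all $(z,w)$, then (8) holds.*

*(ii) The games $G(T,w)$ with $T_i=(p_i,S(\cdot))$ have Nash equilibria for all $p\in Y^N$ and $w\in U$ if and only if (8) holds.*

*Proof.* We first prove necessity. Let $h=(p,S(\cdot))$ with $p\in Y$. Apply Theorem 9 with $R_k=\frac12\|S\|^2$ in case (i) and with $R_k=0$ in case (ii). It shows that all products (6) vanish. Fix $i$ and $u,u'\in U_{\rm ad}$, and set
$$\Phi(s,t):=\nabla_ih\big(u_i+s(u_i'-u_i),\,u_{-i}+t(u'_{-i}-u_{-i})\big).$$
Then $\Phi\in C^1([0,1]^2;L^\infty(\omega_i))$ and $\Phi_s\Phi_t=0$. Fix representatives at the rational points. For almost every $x\in\omega_i$, their values at $x$ extend to a scalar $C^1$ function satisfying the same equation.

Such a function depends on one variable only (see [BPPT91] for a more general result). Indeed, on the open set $\{\Phi_s\ne0\}$ we have $\Phi_t=0$, so $\Phi_s$ is locally independent of $t$ there. By continuity, this set is a union of full vertical segments. Likewise, $\{\Phi_t\neq0\}$ is a union of full horizontal segments. The two sets are disjoint, so one of them is empty.

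Now let $u_i$ and $u_{-i}$ run through countable dense sets, and discard a null set of points $x$. In the table of values $\nabla_ih(u_i,u_{-i})(x)$, every $2\times2$ subtable has constant rows or constant columns. If some row is not constant, each of its entries differs from another entry of that row, and so all columns are constant. Hence $\nabla_ih(\cdot)(x)$ is independent of $u_i$ or independent of $u_{-i}$.

Next let $p$ run through a countable dense subgroup of $Y$. For fixed $x$, each of the two alternatives defines a subgroup. A group is not the union of two proper subgroups, so one alternative holds for all $p$. Let $E_i$ be the set of those $x$ where independence of $u_{-i}$ holds for all $p$.

By continuity, $\nabla_ih$ is independent of $u_{-i}$ on $E_i$ and of $u_i$ on $\omega_i\setminus E_i$, throughout $U_{\rm ad}$. The second fact and the symmetry of $\nabla^2_{ii}h$ show that $\nabla_ih$ does not depend on $u_i|_{\omega_i\setminus E_i}$. Thus $\nabla_ih|_{E_i}$ depends on $u_i|_{E_i}$ alone, and $h$ is affine in $u_i|_{\omega_i\setminus E_i}$.

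Define $S_0$ by evaluating $S$ with every $u_i|_{E_i}$ replaced by $a_i$. Define $S_i$ as the increment of $S$ from the point $a=(a_1,\dots,a_N)$ when only $u_i|_{E_i}$ is inserted. Integration gives (8) after pairing with each $p$ in a dense set. This proves (8).

For sufficiency in (ii), observe that (8) splits each objective into two parts. The first depends only on $u_i|_{E_i}$ and has a minimizer by weak lower semi-continuity. The second parts form a game in the remaining variables that is convex in each player's own control. It has an equilibrium by [HS21, Theorem 6]. □

Suppose that no part $u_i|_E$ with $|E|>0$ can be split off from $S$ additively. Then Theorem 10 and [HS21, Theorem 6] show that the tracking game has equilibria for all $(z,w)$ if and only if $S$ is affine in each control.

The terms $S_i$ cannot be dropped in general. If $S(u)=\sum_iS_i(u_i)$, every tracking game has a potential, whose minimizers are equilibria.

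## 4 Applications

Throughout this section, $\Omega\subset\mathbb R^d$ with $d\le3$ is a bounded, connected Lipschitz domain, $Y:=L^2(\Omega)$ and $f\in L^2(\Omega)$. The sets $\omega_i\subseteq\Omega$ may overlap or be disjoint. We extend controls by zero and write $\iota u:=u_1+\dots+u_N$.

### 4.1 Application to Semilinear Equations

Let $g\in C^2(\mathbb R)$ be non-decreasing. Let $y=S(u)\in H_0^1(\Omega)\cap C(\overline\Omega)$ solve $-\Delta y+g(y)=f+\iota u$. Set $L_u:=-\Delta+g'(y)$ with homogeneous Dirichlet conditions.

We use the following standard facts (cf. [Trö10, Chapter 4], [GT01, Chapter 8]). The map $S:U\to C(\overline\Omega)$ is completely continuous and of class $C^2$, with
$$S'(u)v=L_u^{-1}\iota v,\qquad S''(u)(v,v)=-L_u^{-1}\big(g''(y)(S'(u)v)^2\big).$$
For $u\in U_{\rm ad}$, the operators $L_u^{-1}$ are uniformly bounded from $L^2(\Omega)$ into a Hölder space on $\overline\Omega$ and depend continuously on $u$. For $h=(p,S(\cdot))$ we obtain
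$$\nabla_ih(u)=L_u^{-1}p,\qquad \nabla^2_{ij}h(u)v_j=-L_u^{-1}\big(g''(y)\,(L_u^{-1}p)\,(L_u^{-1}v_j)\big)\quad\text{on }\omega_i.\tag{9}$$
These formulas and their analogues for $\|S\|^2$ show that $S$ is regular.

Theorem 9 varies the desired controls. The next lemma removes the need for this. Its device of concentrating a correction on a small set is familiar from Lusin type theorems (cf. [Alb91]).

**Lemma 11** (Desired states imitate desired controls)**.** *Let data $(z,w)$ and $w^0\in U$ be given. There are $z^n\in Y^N$ such that the tracking game with data $(z^n,w^0)$ has, up to terms independent of $u_i$, the objectives*
$$\tfrac12\|S(u)-z_i\|^2+r_i^n(u)+\tfrac{\alpha_i}2\|u_i-w_i^n\|^2 .$$
*Here $w^n\to w$ in measure and the $r_i^n$ are regular. Moreover, $|r_i^n|$, $\|\nabla r_i^n\|_U$ and $\|\nabla^2r_i^n\|$ tend to zero uniformly on $U_{\rm ad}$.*

*Proof.* Put $e_i:=\alpha_i(w_i-w_i^0)$. Divide $\omega_i$ into cells of diameter at most $1/n$, and choose in each cell a subset of relative measure $1/n$. On this subset, subtract from $e_i$ the constant that makes the mean over the cell zero. The result has $L^1$-norm at most $2\|e_i\|_{L^1}$. Approximate it in $L^1$ up to $1/n$ by $q_i^n\in C_c^\infty(\omega_i)$.

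Then $q_i^n\to e_i$ in measure. Moreover, $(q_i^n,\varphi)\to0$ uniformly for $\varphi$ in compact subsets of $C(\overline\Omega)$.

Set $z_i^n:=z_i-\Delta q_i^n$. Up to a constant, this adds to the objective the term
$$(y,\Delta q_i^n)=(g(y)-f-\iota u,\,q_i^n).$$
We obtain the asserted form with $r_i^n(u):=(q_i^n,g(S(u)))$ and $w_i^n:=w_i^0+q_i^n/\alpha_i$. Regularity follows as in (9). Finally, the functions
$$g(y),\qquad g'(y)S'(u)v,\qquad g''(y)(S'(u)v)^2+g'(y)S''(u)(v,v)$$
with $u\in U_{\rm ad}$ and $\|v\|\le1$ form a relatively compact subset of $C(\overline\Omega)$. This gives the three uniform limits. □

The reachable values $\mathcal R:=\{S(u)(x):u\in U_{\rm ad},\,x\in\Omega\}$ form an interval of positive length.

**Theorem 12** (Existence characterizes linearity)**.** *In the setting of this subsection, fix any desired controls $w^0\in U$. The following statements about the tracking games with data $(z,w^0)$ are equivalent:*

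*(i) The function $g$ is affine on $\mathcal R$.*

*(ii) For every $z\in L^2(\Omega)^N$ there is exactly one Nash equilibrium.*

*(iii) For every $z$ in a dense subset of $L^2(\Omega)^N$ there is a local Nash equilibrium.*

*If they fail, the desired states without a second order equilibrium form a non-empty open set.*

*Proof.* Under (i), $S$ is affine on $U_{\rm ad}$, with linear part $L^{-1}\iota$ for a fixed operator $L$. The gradient of $\mathcal J_i$ with respect to $u_i$ coincides with that of
$$\tfrac12\|S(u)\|^2+\sum_{j=1}^N\Big(\tfrac{\alpha_j}2\|u_j-w_j^0\|^2-(z_j,L^{-1}u_j)\Big).$$
The unique minimizer of this strictly convex functional on $U_{\rm ad}$ is therefore the unique equilibrium. This proves (ii), which implies (iii).

Let (i) fail. Then $g''(\bar y)\not\equiv0$ for some $\bar y=S(\bar u)$ with $\bar u\in U_{\rm ad}$. Choose $q\in C_c^\infty(\Omega)$ such that $qg''(\bar y)$ is non-negative and non-zero. Put $p:=L_{\bar u}q$ and $h:=(p,S(\cdot))$.

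By (9) and the strong maximum principle, both $\nabla^2_{11}h(\bar u)1$ and $\nabla^2_{12}h(\bar u)1$ are negative throughout $\omega_1$. Theorem 9 with $R_k=\frac12\|S\|^2$ gives data $(z,w)$ without a second order equilibrium. By Lemmas 11 and 6, there is no second order equilibrium for $(z^n,w^0)$ with some $n$.

By Lemma 6 and (9), the set of desired states with this property is open. Hence (iii) fails. □

The open set contains smooth desired states. For every $z$ in it, the projection equations in (3) still have a solution by Schauder's theorem, but no solution is a local equilibrium.

Approximation does not restore existence. The Nikaido–Isoda value function of [HS21, Theorem 2] is weakly lower semi-continuous and positive, so it has a positive minimum. Thus there are no $\varepsilon$-equilibria for small $\varepsilon$. By Theorem 2, every approximation that weakly Γ-converges to the game eventually has no equilibrium either.

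### 4.2 Reproduction of Other Games

Under stronger assumptions, non-existence is one instance of a more general phenomenon. We use a uniform variant of Γ-convergence that allows a change of the strategy sets.

**Definition 13** (Reproduction)**.** Let $F$ be a game with objectives $F_i$ on a product of cubes $X_i=[0,1]^{n_i}$. A tracking game *reproduces $F$ up to $\varepsilon$* if there are continuous affine maps $\pi_i:U^i_{\rm ad}\to X_i$, closed convex sets $V_i\subseteq U_{\rm ad}^i$, a number $\lambda>0$ and functions $c_i$ with the following properties:

(i) Every best response of player $i$, to any admissible $u_{-i}$, lies in $V_i$.

(ii) The set $\pi_i(V_i)$ is $\varepsilon$-dense in $X_i$.

(iii) $|\lambda\mathcal J_i(u)-c_i(u_{-i})-F_i(\pi(u))|\le\varepsilon$ for all $u\in V_1\times\dots\times V_N$.

For the rest of this subsection we assume, in addition to the setting of Subsection 4.1:

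**(A)** $d\in\{2,3\}$, $f\in C^\infty(\Omega)$, and $g\in C^\infty(\mathbb R)$ is affine on no interval.

**Lemma 14.** *Assume (A), and let $\mathcal N_1,\dots,\mathcal N_N$ be disjoint finite index sets. There are $\bar u\in U_{\rm ad}$ and distinct points $x_k\in\omega_i$, $k\in\mathcal N_i$, with the following property. If $\bar y:=S(\bar u)$ and $G_k\in L^2(\Omega)$ is the Green function of $L_{\bar u}$ with pole $x_k$, then*
$$q\mapsto\Big(\int_\Omega q\,g''(\bar y)G_kG_l\,dx\Big)_{k,l}$$
*maps $C_c^\infty(\Omega)$ onto the symmetric matrices.*

*Proof.* Take disjoint balls $W_i\subset\omega_i$ that meet none of the boundaries $\partial\omega_j$. Choose a smooth $\bar u\in U_{\rm ad}$ such that $f+\iota\bar u$ is constant on none of them. Then $\bar y$ is smooth and non-constant on each $W_i$. By (A), we may shrink the balls so that $g''(\bar y)$ has no zero on their union $W$. Choose any distinct points $x_k\in W_i$ for $k\in\mathcal N_i$.

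A symmetric matrix $(c_{kl})$ orthogonal to the range satisfies $\sum_{k,l}c_{kl}G_kG_l=0$ on $W$. Near $x_k$, this reads
$$c_{kk}G_k^2+2G_k\ell+r=0,\qquad \ell:=\sum_{l\ne k}c_{kl}G_l,$$
where $\ell$ and $r$ are smooth. At its pole, $G_k$ is asymptotic to a positive multiple of $\Psi(|x-x_k|)$, where $\Psi(t)=-\log t$ for $d=2$ and $\Psi(t)=1/t$ for $d=3$. Hence $c_{kk}=0$.

Suppose that $\ell$ vanishes at $x_k$ to a finite order $m\ge0$. Along a suitable line, $r(x_k+te)$ is then asymptotic to a non-zero multiple of $t^m\Psi(|t|)$ as $t\to0$. Since $r$ is smooth, $t^{m-j}\Psi(|t|)$ would have a finite, non-zero, two-sided limit for some integer $j$. This is false for both choices of $\Psi$.

Thus $\ell$ vanishes to infinite order at $x_k$. It solves $L_{\bar u}\ell=0$ on the connected set $\Omega\setminus\{x_l:l\ne k\}$, and the potential is bounded. Strong unique continuation (cf. [Aro57]) gives $\ell=0$ there. The singularities of the $G_l$ force $c_{kl}=0$ for all $l\neq k$. □

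**Theorem 15** (Reproduction of quadratic games)**.** *Assume (A) and fix $w^0\in U$. Let $F$ be an $N$-player game on a product of cubes whose objectives are polynomials of degree at most two, and let $\varepsilon>0$. Then there is $z\in L^2(\Omega)^N$ such that the tracking game with data $(z,w^0)$ reproduces $F$ up to $\varepsilon$.*

*Proof.* Index the variables of player $i$ by $\mathcal N_i$, and write $F_i(s)=\frac12s^\top Q^is+\ell_i(s)$ with symmetric $Q^i$ and affine $\ell_i$. Put $\beta_k:=b_i-a_i$ for $k\in\mathcal N_i$. By Lemma 14, there are $q_i\in C_c^\infty(\Omega)$ with
$$Q^i_{kl}=-\beta_k\beta_l\int_\Omega q_i\,g''(\bar y)G_kG_l\,dx .$$
Set $h_i:=(L_{\bar u}q_i,S(\cdot))$.

*Step 1: A face of $U_{\rm ad}$.* For small $r$, let $\tau$ be the volume of the balls $B_k:=B_r(x_k)$. By (2) with $\theta_i=0$, there are controls $u^r\rightharpoonup\bar u$ as $r\to0$, with $u_i^r$ taking only the values $a_i$ and $b_i$. We may assume $u^r_i=a_i$ on $B_k$ for $k\in\mathcal N_i$. Define
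$$\pi_i(u_i)_k:=\frac1{\tau\beta_k}\int_{B_k}(u_i-a_i)\,dx,\qquad D_i(u_i):=\int_{\omega_i\setminus\bigcup_{k\in\mathcal N_i}B_k}|u_i-u_i^r|\,dx .$$
Both are affine on $U^i_{\rm ad}$. Let $V^r$ be the face on which all $D_i$ vanish. It is mapped onto $\prod_iX_i$ by $\pi$.

For $u,u'\in V^r$ and $s=\pi(u)$, we have
$$\tau^{-1}L_{u'}^{-1}\iota(u-u^r)-\sum_k\beta_ks_kG_k\to0\quad\text{in }L^2(\Omega)\text{ as }r\to0,$$
uniformly in $u$ and $u'$. To see this, test with $\varphi$ in the unit ball of $L^2(\Omega)$. The functions $L_{u'}^{-1}\varphi$ are equicontinuous and uniformly close to $L_{\bar u}^{-1}\varphi$, and $(L_{\bar u}^{-1}\varphi)(x_k)=(G_k,\varphi)$.

By (9) and Taylor's formula, the functional
$$K_i(u):=\tau^{-2}\big[h_i(u)-h_i(u^r)-(\nabla h_i(u^r),u-u^r)\big]+\ell_i(\pi(u))$$
therefore satisfies $|K_i-F_i\circ\pi|\le\varepsilon/2$ on $V^r$ for small $r$. Fix such an $r$. Choose $M\geq1$ such that all $K_i$ are Lipschitz continuous on $U_{\rm ad}$ with constant $M-1$ in the $L^1$-norm.

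*Step 2: Choice of the desired states.* The functional $K_i+MD_i$ is $\tau^{-2}h_i$ plus a continuous affine function. Let $\delta>0$. Apply (1) with a small $\lambda$, and then Lemma 11. We obtain tracking games with data $(z^n,w^0)$ and functions $c_i^n$ such that, for large $n$,
$$\big|\lambda\mathcal J_i(u)-c^n_i(u_{-i})-K_i(u)-MD_i(u_i)-P_i(u_i)\big|\le\delta\quad\text{on }U_{\rm ad}.\tag{10}$$
Here $P_i(u_i):=(e_i^n,u_i)-\min_{U_{\rm ad}^i}(e_i^n,\cdot)\ge0$, where $e_i^n:=\lambda\alpha_i(w_i-w_i^n)$ tends to zero in measure.

For large $n$, every $v\in U^i_{\rm ad}$ has a modification $\hat v\in U_{\rm ad}^i$ with $\|\hat v-v\|_{L^1}\le\delta$ and $P_i(\hat v)\le\delta$. It is obtained by setting $v$ to the minimizing bound wherever $|e_i^n|>\delta/((b_i-a_i)|\omega_i|)$. Fix such an $n$, and put
$$V_i:=\{v\in U^i_{\rm ad}:D_i(v)+P_i(v)\le(2M+2)\delta\}.$$

*Step 3: Verification.* Let $v$ be a best response of player $i$. Let $v'$ agree with $v$ on this player's balls and with $u_i^r$ elsewhere. Then $\|v-v'\|_{L^1}=D_i(v)$. Comparing $v$ with the modification of $v'$ in (10) gives
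$$MD_i(v)+P_i(v)\le(M-1)(D_i(v)+\delta)+M\delta+3\delta .$$
Hence $v\in V_i$, which is property (i) of Definition 13.

The set $V_i$ contains $\hat v$ whenever $D_i(v)=0$. This gives property (ii) for small $\delta$. Finally, every point of $\prod_iV_i$ is within $L^1$-distance $N(2M+2)\delta$ of a point of $V^r$ with the same image under $\pi$. For small $\delta$, property (iii) follows from (10) and Step 1. □

**Corollary 16** (Finite games)**.** *Assume (A) and fix $w^0\in U$. Let $\Sigma_i$ be non-empty finite sets and let $\mathrm{br}_i:\prod_{j\ne i}\Sigma_j\to\Sigma_i$ be arbitrary maps. Then there are desired states and, for each $i$, pairwise disjoint, non-empty, closed sets $V_{i,\sigma_i}\subset U^i_{\rm ad}$, $\sigma_i\in\Sigma_i$, with the following properties:*

*(i) If $u_j\in V_{j,\sigma_j}$ for all $j\ne i$, every best response of player $i$ lies in $V_{i,\mathrm{br}_i(\sigma_{-i})}$.*

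*(ii) Every Nash equilibrium lies in $\prod_iV_{i,\sigma_i}$ for a fixed point $\sigma$ of $\mathrm{br}$.*

*Proof.* Let $\Sigma:=\prod_j\Sigma_j$ and $X_i:=[0,1]^\Sigma$. The unit vector $e_\sigma$ means that player $i$ plays $\sigma_i$ and guesses $\sigma_{-i}$. Put $F_i(s):=F_i^0(s)+M\Theta(s^i)$, where
$$F_i^0(s):=\sum_{\sigma:\,\sigma_i\ne\mathrm{br}_i(\sigma_{-i})}s^i_\sigma+\sum_{j\ne i}\ \sum_{\sigma,\sigma':\,\sigma_j\ne\sigma'_j}s^i_\sigma s^j_{\sigma'},\qquad \Theta(s^i):=\Big(1-\sum_\sigma s^i_\sigma\Big)^2+\sum_{\sigma\ne\sigma'}s_\sigma^is^i_{\sigma'} .$$
The function $\Theta$ vanishes exactly at the unit vectors. At tuples of unit vectors, $F_i^0$ is a non-negative integer. It is zero exactly when player $i$ guesses correctly and replies according to $\mathrm{br}_i$.

Choose disjoint closed neighborhoods $O_\sigma$ of the $e_\sigma$ such that each $F_i^0$ oscillates by at most $1/4$ on their products. Then choose $M$ such that $M\Theta\ge1+\max_i\max F_i^0$ outside these neighborhoods. Apply Theorem 15. For small $\varepsilon$, the image under $\pi_i$ of a best response to $u_{-i}\in\prod_{j\ne i}V_j$ minimizes $F_i(\cdot,\pi_{-i}(u_{-i}))$ up to $1/4$. It therefore lies in some $O_\sigma$.

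If the images of the other players' controls also lie in such neighborhoods, the minimum is at most $1/4$. Then $F_i^0\le3/4$ at the associated unit vectors, so it is zero there. Let $V_{i,\sigma_i}$ consist of those $v\in V_i$ with $\pi_i(v)\in O_{\sigma'}$ for some $\sigma'$ with $\sigma_i'=\sigma_i$. These sets are non-empty for small $\varepsilon$, and both assertions follow. □

For example, the best response iteration for (NEP) with $g(y)=y^3$ and $w=0$ can be made to cycle through any prescribed number of disjoint regions by the choice of the desired states alone.

### 4.3 Application to the Obstacle Problem

Let $\psi\in C(\overline\Omega)$ be negative on $\partial\Omega$. Let $y=S(u)\in H_0^1(\Omega)$ now solve
$$y\ge\psi,\qquad (\nabla y,\nabla(y'-y))\ge(f+\iota u,y'-y)\quad\text{for all }y'\in H_0^1(\Omega)\text{ with }y'\ge\psi .$$
The solution is continuous on $\overline\Omega$, and $S:U\to L^2(\Omega)$ is increasing and completely continuous (cf. [Rod87]). Let $y_0(u):=(-\Delta)^{-1}(f+\iota u)$ be the unconstrained state. Then $S(u)\ge y_0(u)$, with equality if and only if $y_0(u)\ge\psi$. We write $a$ and $b$ for the smallest and the largest control.

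Since $S$ is not differentiable in general, we argue with Lemma 3.

**Theorem 17** (Games governed by the obstacle problem)**.** *Assume $y_0(b)>\psi$ on $\overline\Omega$. Then the tracking game has a Nash equilibrium for all $(z,w)$ if and only if $y_0(a)\ge\psi$. Otherwise the data without a Nash equilibrium form a non-empty open set.*

*Proof.* If $y_0(a)\ge\psi$, then $S=y_0$ is affine on $U_{\rm ad}$ and equilibria exist. Assume now that $y_0(a)\ge\psi$ fails and that equilibria exist for all data. We derive a contradiction. Openness was noted after Theorem 2.

*Step 1: A convex functional.* For $u\in U$, set
$$k(u):=\int_\Omega S(u)-y_0(u)\,dx\ge0,\qquad I(u):=\{x\in\Omega:S(u)(x)>\psi(x)\}.$$
For an open set $I\subseteq\Omega$, let $q_I\in H_0^1(I)$ solve $-\Delta q_I=1$, extended by zero. Put $\kappa(u):=q_{I(u)}-q_\Omega\le0$.

The difference $D:=S(u+v)-S(u)$ satisfies $-\Delta D\ge\iota v$ in $I(u)$ and $D\ge0$ outside $I(u)$. The maximum principle gives $\int_\Omega D\,dx\ge(q_{I(u)},\iota v)$. Therefore
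$$k(u+v)\ge k(u)+(\kappa(u),\iota v).$$
So $k$ is convex and $k(u+v)-k(u)=\int_0^1(\kappa(u+tv),\iota v)\,dt$. The map $\kappa$ is increasing, and it vanishes if $y_0(u)>\psi$.

If $v\ge0$ and $v\ne0$, the strong maximum principle gives $k(u+Mv)=0$ for large $M$. Convexity then implies
$$(\kappa(u),\iota v)<0\quad\text{and}\quad k(u+v)<k(u)\qquad\text{whenever }k(u)>0,\ v\ge0,\ v\neq0.\tag{11}$$

*Step 2: Two tied maximizers.* The open segment from $a$ to $b$ contains a point $\bar u$ with $\min(y_0(\bar u)-\psi)=0$. We write $k(v_1,v_2)$ and $\kappa(v_1,v_2)$ for the values at $\bar u+(v_1,v_2,0,\dots,0)$. Fix a constant $\delta>0$ with $a_1\le\bar u_1\pm\delta\le b_1$. Following the diagonal formula of Aumann and Shapley [AS74], define
$$c:=\int_0^1\kappa(-\delta+2\delta t,0)\,dt,\qquad P(v_1,v_2):=k(v_1,v_2)-(c,v_1).$$
For $v_1=-\delta+2\delta\theta$ with a measurable $\theta:\omega_1\to[0,1]$, we have
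$$P(v_1,0)-P(-\delta,0)=2\delta\int_0^1\big(\kappa(-\delta+2\delta t\theta,0)-\kappa(-\delta+2\delta t,0),\,\theta\big)\,dt\le0 .$$
Equality holds for $\theta\equiv0$ and $\theta\equiv1$.

Consider any other $\theta$, and let $t$ be slightly larger than $1/2$. Then $\kappa(-\delta+2\delta t,0)=0$, while $k(-\delta+2\delta t\theta,0)>0$ by the strong maximum principle and continuity. By (11), the inequality is strict. Hence the constants $\pm\delta$ are exactly the maximizers of $P(\cdot,0)$ on $\{|v_1|\le\delta\}$.

*Step 3: A game without an equilibrium.* By continuity and compactness, there are weakly closed neighborhoods $V^\pm$ of $\pm\delta$ in this box and a constant $\eta>0$ with the following properties. We have $a_2\le\bar u_2\pm\eta\le b_2$, and for all $|v_2|\le\eta$:

(i) $k(\cdot,v_2)=0$ on $V^+$ and $k(\cdot,v_2)>0$ on $V^-$.

(ii) All maximizers of $P(\cdot,v_2)$ lie in $V^+\cup V^-$.

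Let player 1 maximize $P$ over $|v_1|\le\delta$. Let player 2 minimize $k+\varepsilon\int v_2\,dx$ over $|v_2|\le\eta$, where $\varepsilon>0$. Fix the other players at $\bar u_i$. Since $k$ equals $(1,S(\cdot))$ minus an affine function, Lemma 3 provides an equilibrium $v^\varepsilon$.

If $v_1^\varepsilon\in V^+$, then $v_2^\varepsilon=-\eta$. But (11) gives
$$P(-\delta,-\eta)>P(-\delta,0)\ge P(v_1^\varepsilon,0)=P(v_1^\varepsilon,-\eta),$$
so player 1 would deviate. Hence $v_1^\varepsilon\in V^-$.

Letting $\varepsilon\to0$, we obtain an equilibrium $v$ of the game with $\varepsilon=0$, and $v_1\in V^-$. By (11), $v_2=\eta$. Then
$$P(v_1,\eta)<P(v_1,0)\le P(\delta,0)=P(\delta,\eta),$$
and player 1 would deviate again. This is the desired contradiction. □

If, in addition, $S(a)>\psi$ on every $\omega_i$, the desired controls can be kept fixed. In that case $(S(u),-\Delta q)=(f+\iota u,q)$ for $q\in C_c^\infty(\omega_i)$. Replacing $z_i$ by $z_i-\Delta q$ is then equivalent to replacing $w_i$ by $w_i+q/\alpha_i$, and such shifts are dense in $U_i$.

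## 5 Conclusion

For the box-constrained semilinear games of Subsection 4.1, linearity on the reachable range is necessary and sufficient for the existence of equilibria for all desired states. The same is true for local equilibria. An existence theorem for a nonlinear equation in this class must therefore restrict the desired states or use a weaker solution concept. Under assumption (A), the desired states can impose any finite best response pattern.

The desired states constructed here are in general large and rapidly oscillating, and no bound on their size is given. The proofs use the control bounds, and the results with fixed desired controls use observation on the control regions. Unconstrained controls, and observation only away from the control regions, are not settled by these results.
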